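# Regret of Team-based Dual Averaging: a Direct Approach

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short, self-contained proof of the regret bound of Talebi, Alemzadeh, Ratliff, and Mesbahi for dual averaging in two-team network games. The usual argument constructs a centralized trajectory, bounds its regret, and transfers that bound to the nodes. We show that this trajectory is unnecessary. Each node already solves a minimization problem in every round, and communication can only increase the average of the optimal values. Telescoping this average bounds the regret of the actions actually played. We recover the original bound at every node, with the same stepsize and constant, together with a version that has no $\log T$ factor. It follows in a few lines that the limit of convergent play is a Nash equilibrium.**

## I. Introduction

When agents on a network minimize a shared cost, their performance depends on how quickly information spreads among them. Duchi, Agarwal, and Wainwright [1] quantified this dependence for a distributed version of Nesterov's dual averaging [2]. Their analysis was extended to changing costs in [3] and sharpened in [4]; see [5] for a recent account of the area.

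Talebi et al. [6] brought the method to games between two teams, each with a member at every node. Their main theorem bounds the regret at each of the $n$ nodes by $O(\sqrt{T/\delta}\,\log(T\sqrt n))$, where $\delta$ is the spectral gap. The proofs in [1], [3], [4], [6] share one plan:

1. Average the dual variables and project the average, obtaining an auxiliary trajectory.
2. Apply the regret theorem for centralized dual averaging to that trajectory.
3. Transfer the bound from that trajectory to the nodes.
4. Bound the disagreement among the nodes.

Here we remove the first step and replace the next two by a single inequality, (8). For one node, (8) is just the usual step in the proof of the centralized theorem. On a network it requires only an extra weighted sum. We use no averaged iterate, no conjugate function, and no external regret theorem.

Several ingredients are borrowed. Tracking the optimal value of a regularized problem is classical for a single learner [2], [7], and this value is a shifted and rescaled form of the Fenchel coupling used in [8]. Summing local potentials by double stochasticity is familiar for methods that mix *primal* variables [9]. The closest such argument is that of Huang et al. [10] for mirror descent in team games, which assumes that the Bregman divergence is convex in its second argument. Our observation is that for dual averaging the local optimal values serve this purpose with no extra assumption. For step 4 we keep the mixing estimate of [1], and sum it by one integral instead of splitting at a cutoff time. The fact that $\log T$ can be removed from that step is due to Wan et al. [4, Lemma 11].

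Notation is fixed in §II, and §III recalls the game and the algorithm. The proofs are in §IV. An example in §V explains two necessary conventions about the first round, and §VI concludes.

## II. Mathematical Preliminaries

Write $[n]=\{1,\dots,n\}$. Logarithms are natural. The action space carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. On $\mathbb R^n$ we use $\|\cdot\|_1$, $\|\cdot\|_2$, the standard basis $e_1,\dots,e_n$, and the all-ones vector $\mathbf 1$.

A matrix $P\in\mathbb R^{n\times n}$ is *doubly stochastic* if it is non-negative and all its rows and columns sum to one. Let $\sigma_2(P)$ be its second largest singular value, with $\sigma_2(P)=0$ if $n=1$. The matrix $P^\top$ preserves $\mathbf 1^\perp$. Since $\mathbf 1$ is a top eigenvector of $PP^\top$,

$$\|P^\top w\|_2\le\sigma_2(P)\|w\|_2\qquad\text{for } w\perp\mathbf 1. \tag{1}$$

We do not assume that $P$ is symmetric.

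## III. Problem Setup

### A. Dual Averaging

Let $\mathcal X\subset\mathbb R^d$ be nonempty, closed, and convex. With the usual normalization [1], a *prox-function* is a lower semicontinuous, $1$-strongly convex function $\psi:\mathcal X\to[0,\infty)$. For $\alpha>0$, let $\pi_\alpha(z)$ be the unique minimizer over $\mathcal X$ of

$$h(x)=\langle z,x\rangle+\psi(x)/\alpha .$$

This point is denoted $\Pi^\psi_{\mathcal X}(-z,\alpha)$ in [6]. If $x=\pi_\alpha(z)$, then

$$h(y)\ge h(x)+\frac{\|y-x\|^2}{2\alpha}\qquad\text{for all }y\in\mathcal X. \tag{2}$$

Indeed, for $0<\theta<1$, minimality and strong convexity give

$$h(x)\le h(\theta y+(1-\theta)x)\le\theta h(y)+(1-\theta)h(x)-\frac{\theta(1-\theta)}{2\alpha}\|y-x\|^2 .$$

Subtract $h(x)$, divide by $\theta$, and let $\theta\to0$.

Adding the two instances of (2) that compare $x=\pi_\alpha(z)$ with $x'=\pi_\alpha(z')$ gives $\|x-x'\|^2\le\alpha\langle z-z',x'-x\rangle$. Hence

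$$\|\pi_\alpha(z)-\pi_\alpha(z')\|\le\alpha\|z-z'\|_* . \tag{3}$$

### B. The Model

Team $\ell\in\{A,B\}$ has an action set $\mathcal X_\ell$ as above and a cost $f_{\ell,k}(x_\ell,x_{-\ell})$ at each node $k\in[n]$, where $-\ell$ denotes the other team. Its global cost is $f_\ell=\frac1n\sum_k f_{\ell,k}$. A pair $(x_A^*,x_B^*)$ is a *Nash equilibrium* (NE) if $x_\ell^*$ minimizes $f_\ell(\cdot,x^*_{-\ell})$ for both teams. Members of team $\ell$ communicate through a doubly stochastic matrix $P_\ell$ with $\sigma_2(P_\ell)<1$.

In round $t$, the member at node $k$ plays $x_{\ell,k}(t)$ and faces the cost

$$f_k^t(\cdot)=f_{\ell,k}(\,\cdot\,,x_{-\ell,k}(t)).$$

The analysis treats one team at a time, so we usually drop the index $\ell$. We write $\sigma=\sigma_2(P)$ and $\delta=1-\sigma$.

### C. Team-based Dual Averaging

Fix positive, non-increasing stepsizes $\alpha(0),\alpha(1),\dots$. Team-based dual averaging (TDA), with the unit gradient weights analyzed in [6], starts from $z_k(0)=0$ and arbitrary $x_k(0)\in\mathcal X$. For $t\ge0$, node $k$ obtains $g_k(t)\in\partial f_k^t(x_k(t))$ and sets

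$$z_k(t+1)=\sum_j P_{kj}z_j(t)+g_k(t),\qquad x_k(t+1)=\pi_{\alpha(t)}(z_k(t+1)). \tag{4}$$

## IV. Main Results

***Definition 1:*** The game is *Lipschitz convex* if each local cost of team $\ell$ is convex and $L_\ell$-Lipschitz in that team's action, whatever the opponent plays.

We assume this throughout and write $L=L_\ell$. As in [1] and [6], the subgradients supplied to the algorithm satisfy $\|g_k(t)\|_*\le L$.

### A. Regret Analysis

The regret at node $i$ against a fixed action $u\in\mathcal X$ is

$$\mathcal R_i(T)=\sum_{t=1}^T\frac1n\sum_{k=1}^n\big[f_k^t(x_i(t))-f_k^t(u)\big]. \tag{5}$$

Let $D(t)=\max_{j,k}\|x_j(t)-x_k(t)\|$ be the diameter of the team's actions.

***Lemma 1:*** For every $i\in[n]$, $u\in\mathcal X$, and $T\ge1$,

$$\mathcal R_i(T)\le\frac{\psi(u)}{\alpha(T)}+\sum_{t=1}^T\Big[\frac{L^2}{2}\alpha(t-1)+2LD(t)\Big]+L\max_j\|x_j(1)-u\|. \tag{6}$$

*Proof:* For $t\ge1$, the action $x_j(t)$ minimizes

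$$H_j^t(x)=\langle z_j(t),x-u\rangle+\psi(x)/\alpha(t-1).$$

Call the minimum value $v_j(t)$, and put $V(t)=\frac1n\sum_jv_j(t)$.

Fix $t$, and abbreviate $a=\alpha(t-1)$, $x_j=x_j(t)$, $g_k=g_k(t)$, $D=D(t)$, and $r_k=f_k^t(x_i)-f_k^t(u)$. For all $j,k$ and $x\in\mathcal X$, the Lipschitz bound and convexity give

$$r_k\le LD+\langle g_k,x_k-u\rangle\le 2LD+L\|x-x_j\|+\langle g_k,x-u\rangle. \tag{7}$$

Therefore

$$\begin{aligned}
H_k^{t+1}(x)&\ge\sum_jP_{kj}\big[H_j^t(x)+\langle g_k,x-u\rangle\big]\\
&\ge\sum_jP_{kj}\Big[v_j(t)+\frac{\|x-x_j\|^2}{2a}-L\|x-x_j\|\Big]+r_k-2LD\\
&\ge\sum_jP_{kj}v_j(t)-\frac{aL^2}{2}+r_k-2LD .
\end{aligned} \tag{8}$$

The first line uses (4), $\psi\ge0$, and $\alpha(t)\le a$. The second uses (2) and (7). The third completes the square.

Minimize over $x$ and average over $k$. Since the columns of $P$ sum to one,

$$\frac1n\sum_kr_k\le V(t+1)-V(t)+\frac{aL^2}{2}+2LD .$$

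Now sum over $t$. Evaluating $H_j^{T+1}$ at $u$ gives $V(T+1)\le\psi(u)/\alpha(T)$. Since $z_j(1)=g_j(0)$ and $\psi\ge0$, we also have $V(1)\ge-L\max_j\|x_j(1)-u\|$. ■

The spectral gap is needed only to bound the diameter.

***Lemma 2:*** For $t\ge1$, we have $D(t)\le\alpha(t-1)L(2+\log n)/\delta$.

*Proof:* Fix $j,k$ and let $w_s=(P^\top)^s(e_j-e_k)$. Unrolling (4) gives

$$z_j(t)-z_k(t)=\sum_{s=0}^{t-1}\sum_{m=1}^n(w_s)_m\,g_m(t-1-s).$$

As a difference of probability vectors, $w_s$ satisfies $\|w_s\|_1\le2$. By Cauchy–Schwarz and (1), it also satisfies $\|w_s\|_1\le2\sqrt n\,\sigma^s$, where $\sigma^0=1$. The interval $[\sigma^{s+1},\sigma^s]$ has length $\delta\sigma^s$, so

$$\delta\|w_s\|_1\le2\int_{\sigma^{s+1}}^{\sigma^s}\min\{1/y,\sqrt n\}\,dy .$$

Summing over $s$ yields

$$\delta\,\|z_j(t)-z_k(t)\|_*\le2L\int_0^1\min\{1/y,\sqrt n\}\,dy=L(2+\log n).$$

The claim follows from (3). ■

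### B. Choice of the Learning Rate

It remains to substitute the stepsize. Inequality (9) below is [6, Theorem 1]. The stepsize formula there is undefined at $t=0$, and we set $\alpha(0)=\alpha(1)$. Other choices are treated in §V.

***Theorem 1:*** Let $\psi(u)\le R^2$ with $R>0$, and take

$$\alpha(t)=\frac{K}{\sqrt t}\quad(t\ge1),\qquad\alpha(0)=K=\frac{R\sqrt{1-\sigma_2(P)}}{\sqrt{13}\,L}.$$

Then, for either team, every node $i$, and every $T\ge1$ with $(n,T)\ne(1,1)$,

$$\mathcal R_i(T)\le\sqrt T\,\log(T\sqrt n)\,\frac{2\sqrt{13}\,RL}{\sqrt{1-\sigma_2(P)}}. \tag{9}$$

Moreover, for all $n,T\ge1$,

$$\mathcal R_i(T)\le(27+4\log n)\,\frac{RL\sqrt T}{\sqrt{13(1-\sigma_2(P))}}. \tag{10}$$

*Proof:* Put $S=RL\sqrt{T/(13\delta)}$. The right sides of (9) and (10) are $(26\log T+13\log n)S$ and $(27+4\log n)S$.

Let $c=\pi_K(0)$ be the minimizer of $\psi$. By (2), $\|u-c\|\le\sqrt2R$. For $t\in\{1,2\}$ we have $\|z_j(t)\|_*\le2L$ and $\alpha(t-1)=K$, so (3) gives

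$$\|x_j(t)-u\|\le2KL+\sqrt2R\le\Big(\frac2{\sqrt{13}}+\sqrt2\Big)R<2R. \tag{11}$$

Insert Lemma 2, (11), and $\sum_{t=1}^T\alpha(t-1)\le2K\sqrt T$ into (6):

$$\mathcal R_i(T)\le13S+(\delta+8+4\log n)S+2RL .$$

For $T\ge3$ we have $2RL\le5S$, which proves (10). Then (9) follows because $26\log3>27$.

For $T\le2$, (11) directly gives $\mathcal R_i(T)\le2TRL\le8TS$. This implies (10). It also implies (9), since $26\log T+13\log n\ge13T\log2>8T$ for these $T$ unless $n=T=1$. ■

### C. Convergence of TDA

The second theorem of [6] now follows from the standard observation that convergent no-regret play has an equilibrium as its limit. The differentiability assumed in [6] is not needed.

***Theorem 2:*** Suppose that the local costs are also jointly continuous, and that both teams use the stepsizes of Theorem 1. If $x_{\ell,i}(t)$ converges for every $\ell$ and $i$, then its limit $x_\ell^*$ does not depend on $i$, and $(x_A^*,x_B^*)$ is a NE.

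*Proof:* By Lemma 2, $D(t)\to0$, so teammates have the same limit. Fix a team $\ell$ and any $u\in\mathcal X_\ell$. Lemmas 1 and 2 give $\mathcal R_i(T)\le C\sqrt T$ with $C$ independent of $T$. By continuity the summands in (5) converge, and so do their time averages. Hence

$$f_\ell(x_\ell^*,x_{-\ell}^*)-f_\ell(u,x_{-\ell}^*)=\lim_{T\to\infty}\mathcal R_i(T)/T\le0 .\qquad ■$$

## V. Example

Theorem 1 excludes $n=T=1$ from (9) and takes $\alpha(0)=K$, whereas the proof in [6] sets $\alpha(0)=1$. The following example shows that both points require a correction.

Let $\mathcal X=\mathbb R$, $\psi(x)=x^2/2$, and $u=0$, and let every local cost be $L|x|$. Start from $x_j(0)=1$. Then $x_j(1)=-\alpha(0)L$, and all terms of (5) are non-negative. Thus

$$\mathcal R_i(T)\ge\alpha(0)L^2>0 .$$

For $n=T=1$ the right side of (9) is zero, so that case must be excluded. Also, every $R>0$ is admissible here, and the right side of (9) tends to zero with $R$. So (9) cannot hold in general with $\alpha(0)=1$.

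Our proof nevertheless covers every first stepsize that keeps the sequence non-increasing. In any Lipschitz convex game, let $\alpha(0)=K+\varepsilon$ with $\varepsilon\ge0$. Since $\|z_j(1)\|_*\le L$, inequality (3) gives

$$\|x_j(1)-u\|\le2R+\varepsilon L,\qquad D(1)\le2KL+2\varepsilon L .$$

Our estimate of the right side of (6) therefore grows by at most $(\tfrac12+4+1)\varepsilon L^2$, and the direct estimate for $T\le2$ grows by at most $\varepsilon L^2$. So (9) and (10) hold with the additional constant $6\varepsilon L^2$. The example shows that a term of this order is unavoidable.

## VI. Conclusion

The regret bound for TDA follows from one telescoping inequality for the nodes' own optimal values and one bound on the diameter of their actions. The first uses only double stochasticity, and remains valid word for word if the communication matrix changes from round to round. Neither uses any property of the opponent's play. To extend the result to other doubly stochastic communication schemes, it is therefore enough to bound $D(t)$.
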